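# Partitioning into Algebraic Expanders Beyond the Cheeger Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

It is classical that deleting a small constant fraction of the edges of any $n$-vertex graph can leave components with spectral gap $\Omega(1/\log^2 n)$. The proof obtains conductance $\Omega(1/\log n)$, which is optimal, and applies Cheeger's inequality. We show that the resulting exponent 2 is not optimal. For every $\varepsilon\in(0,1/2]$, every weighted graph has a partition that cuts at most an $\varepsilon$ fraction of the edge weight and whose parts induce subgraphs with spectral gap $\Omega(\varepsilon^2/\log^{1.99}(n/\varepsilon))$. The main tool is an online way of rounding the corners of a cube, under which the costs of adaptively chosen cuts add up sublinearly. The hypercube shows that the exponent cannot be below 1, and we do not determine its true value.

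As an application, consider a graph whose $(k+1)$st normalized Laplacian eigenvalue is at least a positive constant. We cover 99% of its volume by at most $k$ disjoint induced subgraphs, each with spectral gap $\Omega(1/\log^{1.99}(2k))$.

## 1 Introduction

A good cluster has few edges leaving it and is well connected inside. For spectral methods, the relevant measure of inner connectivity is the spectral gap of the subgraph that the cluster induces. Awasthi, Charikar, Krishnaswamy and Sinop [4] call such clusters *algebraic expanders*. They observe that a partition into algebraic expanders spectrally embeds a union of normalized cliques into the graph. They also show how to approximately recover a well separated partition of this kind, given the promise that one exists. Here we ask how good the algebraic expanders can be when nothing is promised.

Formally, the problem is the following (see Section 2 for definitions). Given a graph and $\varepsilon>0$, find a partition that cuts at most an $\varepsilon$ fraction of the edge weight, such that every part has induced spectral gap at least $\gamma$. How large a $\gamma$ can be guaranteed?

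For constant $\varepsilon$, the standard answer is $\gamma=\Omega(1/\log^2 n)$ [9, 17, 19]. By Cheeger's inequality, a piece with gap below $\gamma$ has a cut of conductance $O(\sqrt\gamma)$. Cutting recursively costs $O(\sqrt\gamma)$ for each of $O(\log n)$ halvings. A better choice of cuts cannot improve the conductance of the parts, since $1/\log n$ is optimal on the hypercube. Hence any argument that certifies the gap through conductance stops at $1/\log^2 n$.

Our main result (Theorem 5.2) is that
$$\gamma=\Omega\!\left(\frac{\varepsilon^2}{\log^{1.99}(n/\varepsilon)}\right)$$
is achievable on every weighted graph. To our knowledge, this is the first improvement on the exponent 2 for partitions that keep a constant fraction of the edges. The proof gives a randomized algorithm that is polynomial in the real-arithmetic model. The improvement is asymptotic, and the hidden constant is very small.

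The idea is geometric. After $T$ rounds of cutting, a piece is the preimage of a $T$-dimensional cube under $T$ functions of low energy. The usual analysis pays for all the faces of this cube, and we would like to pay less by rounding its corners. The obstacle is that the functions arrive one at a time. Each is defined only on the current piece, and all of its energy may lie on the vertices that a later rounding will keep. Discarding volume therefore amplifies the cost of the cuts.

Shaving a corner to depth $\theta$, however, saves an amount of boundary of order $\theta$ and discards volume of order only $\theta^2$. We do this at each of the $\log_2T$ dyadic time scales, and the savings compound to a power of $T$. Section 3 constructs the functions, Section 4 analyzes the rounded cube, and Section 5 combines them.

In Section 6 we turn to $k$ clusters. Suppose $G$ has no $k+1$ disjoint sets of conductance at most $\phi$. Then 99% of its volume is covered by at most $k$ disjoint sets of conductance at most $\phi$ and induced gap $\Omega(\phi^2/\log^{1.99}(2k))$. Without the requirement on conductance, we also obtain induced gap $\Omega(\lambda_{k+1}/\log^2(2k))$, which is linear in the eigenvalue.

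### 1.1 Related Work

Decompositions into expanders go back to Goldreich and Ron [8] and to Kannan, Vempala and Vetta [9]. The version with spectral gap $\Omega(1/\log^2n)$ was used by Trevisan [19] for unique games and by Spielman and Teng [17] for sparsification. Later work gave fast algorithms [16], lower bounds on expansion [13], and almost optimal overhead for flow expansion [5]. These results concern cuts and flows. The dependence on $n$ can be avoided by asking for weaker properties of the parts, such as low threshold rank [3] or small effective resistance diameter [1].

Oveis Gharan and Trevisan [14] partition every graph into at most $k$ parts of inner conductance $\Omega(\lambda_{k+1}/k^2)$, while also bounding the outer conductance. This gives induced gap $\Omega(\lambda_{k+1}^2/k^4)$. Sun, Zhang and Zhou [18] give fast algorithms in this framework. According to [14], Meka, Moitra and Srivastava studied covering most of a graph by $\Theta(k)$ expanders, measured by conductance. Our losses are polylogarithmic in $k$, at the price of leaving a small fraction of the volume uncovered. This price is necessary (Remark 6.3).

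### 1.2 Spherical cubes

Building on Raz's counterexample to strong parallel repetition [15], Kindler, O'Donnell, Rao and Wigderson [10] constructed a $\mathbb Z^T$-periodic tiling of $\mathbb R^T$ whose tiles have surface area $O(\sqrt T)$. Alon and Klartag [2] gave a proof through Cheeger's inequality, and Barak et al. [6] used the same phenomenon to round repeated games. The idea that $T$ cuts can cost less than $T$ times one cut comes from these works. There, the positions of two nearby points are fixed before the rounding begins. In our setting they depend on its earlier outcomes, which calls for a different body and a different analysis. Our dyadic schedule is the binary counter familiar from Bentley and Saxe [7].

## 2 Preliminaries

### 2.1 Graphs

Let $G=(V,w)$ be an undirected graph on $n$ vertices with nonnegative weights. Loops are allowed. We write $\mu(x)>0$ for the weighted degree of $x$, and $\mu(S)=\sum_{x\in S}\mu(x)$ for the volume of $S$. For disjoint $A,B$, let $w(A,B)$ be the total weight between them. The conductance of a nonempty set $S$ is $\phi_G(S)=w(S,V\setminus S)/\mu(S)$. For $f:S\to\mathbb R$, put
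$$\mathcal E_S(f)=\sum_{\{x,y\}\subseteq S}w_{xy}(f(x)-f(y))^2,\qquad \|f\|_S^2=\sum_{x\in S}\mu(x)f(x)^2 .$$
Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian.

**Fact 2.1** ([11, Lemma 2.3]). *If $f_1,\dots,f_{k+1}$ are nonzero and have disjoint supports, then $\lambda_{k+1}\le2\max_i\mathcal E_V(f_i)/\|f_i\|_V^2$.*

### 2.2 Partitions

**Definition 2.2.** *The induced gap $\lambda(S)$ of a nonempty set $S$ is the largest $\gamma$ such that $\mathcal E_S(f)\ge\gamma\min_{a\in\mathbb R}\|f-a\|_S^2$ for all $f$. A singleton has gap $\infty$.*

This definition uses only edges inside $S$, but retains the degrees of $G$. Using the degrees of $G[S]$ instead can only increase the gap, so our guarantees hold under that convention too.

For a partition $\Gamma$ of $V$, the fraction of the weight that is cut is
$$\operatorname{cut}(\Gamma)=\frac1{\mu(V)}\sum_{S\in\Gamma}w(S,V\setminus S).$$
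If $G$ is regular and all parts have gap at least $\gamma$, then $L_G\succeq\gamma K_\Gamma$ in the notation of [4].

## 3 Balanced Splitting Functions

In this section we show that every set either carries a balanced function of low energy or contains a large algebraic expander. This is a version for functions of the usual dichotomy between balanced cuts and large expanders [16, 17]. The first lemma combines Cheeger's sweep with Maz'ya's truncation method [12].

**Lemma 3.1.** *Suppose $\lambda(R)<\gamma$ and $0<\sigma\le1$. There is $g:R\to[0,1]$ with $\mu(\{g>0\})\le\mu(R)/2$ such that $P=\{g=1\}$ is nonempty and*
$$\mu(\{0<g<1\})\le9\sigma\mu(P),\qquad \mathcal E_R(g)\le\frac{24\gamma}{\sigma}\mu(P),\qquad w(P,R\setminus P)\le5\sqrt\gamma\,\mu(P).$$

*Proof.* Take a function witnessing $\lambda(R)<\gamma$ and subtract its $\mu$-median. The energies of its positive and negative parts sum to at most its own energy. So one of these parts, $f\ge0$, satisfies $\mathcal E_R(f)<\gamma\|f\|_R^2$. Its support has volume at most $\mu(R)/2$.

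For $t>0$, let $g_t$ equal $0$ where $f\le t/(1+\sigma)$, equal $1$ on $P_t=\{f\ge t\}$, and be affine in $f$ in between. We integrate over $t>0$ against $2t\,dt$. First,
$$\int\mu(P_t)=\|f\|_R^2,\qquad \int\mu(\{0<g_t<1\})=\big((1+\sigma)^2-1\big)\|f\|_R^2\le3\sigma\|f\|_R^2 .$$
Next, if $f(x)=a\le b=f(y)$, then Cauchy–Schwarz gives
$$(g_t(x)-g_t(y))^2\le\frac{(1+\sigma)^2}{\sigma^2t^2}(b-a)\int_a^b\mathbf 1[u<t<(1+\sigma)u]\,du .$$
The right side integrates to $2(1+\sigma)^2\sigma^{-2}\ln(1+\sigma)(b-a)^2\le8(b-a)^2/\sigma$. Hence $\int\mathcal E_R(g_t)<(8\gamma/\sigma)\|f\|_R^2$. Finally,
$$\int w(P_t,R\setminus P_t)=\sum_{\{x,y\}\subseteq R}w_{xy}|f(x)^2-f(y)^2|\le\sqrt{2\mathcal E_R(f)}\,\|f\|_R\le\sqrt{2\gamma}\,\|f\|_R^2 .$$
Therefore some $t$ satisfies
$$\frac{\mu(\{0<g_t<1\})}{3\sigma}+\frac{\sigma\,\mathcal E_R(g_t)}{8\gamma}+\frac{w(P_t,R\setminus P_t)}{\sqrt{2\gamma}}<3\mu(P_t),$$
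and we take $g=g_t$. □

**Lemma 3.2.** *For every nonempty $S$ and every $\gamma>0$, we can find one of the following.*

*(a) A function $g:S\to[0,1]$ with $\mathcal E_S(g)\le24\gamma\mu(S)$, such that $\{g=0\}$ and $\{g=1\}$ both have volume at least $\mu(S)/40$.*

*(b) A set $H\subseteq S$ with $\mu(H)\ge\mu(S)/2$, $\lambda(H)\ge\gamma$ and $w(H,S\setminus H)\le\sqrt\gamma\,\mu(S)$.*

*Proof.* Start with $R=S$ and $g=0$. While $\mu(S\setminus R)<\mu(S)/40$ and $\lambda(R)<\gamma$, apply Lemma 3.1 to $R$ with $\sigma=1$ to obtain $g'$ and $P$. Replace $g$ by $\max(g,g')$ on $R$, and remove $P$ from $R$.

We always have $g=1$ on $S\setminus R$, so an update cannot increase the energy of an edge with an endpoint in $S\setminus R$. On edges inside $R$, it adds at most $\mathcal E_R(g')\le24\gamma\mu(P)$. The sets $P$ are disjoint, so $\mathcal E_S(g)\le24\gamma\mu(S)$ throughout.

If we stop with $\mu(S\setminus R)<\mu(S)/40$, then $H=R$ satisfies (b), since $w(H,S\setminus H)\le5\sqrt\gamma\,\mu(S\setminus H)$. Otherwise $\{g=1\}$ has volume at least $\mu(S)/40$. In that case, the supports of all the functions $g'$ but the last have total volume at most $10\mu(S)/40$. The last has volume at most $\mu(S)/2$. So $\{g=0\}$ has volume at least $\mu(S)/4$, and (a) holds. □

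## 4 Rounding the Corners of a Cube Online

This section does not involve graphs. Fix
$$\theta=\tfrac1{10},\qquad \beta=(1+\theta)e^{-\theta}=0.99532\ldots,\qquad M=\frac{3+e^{-\theta}}{\beta}=3.9231\ldots .$$
Our improvement comes from the inequality
$$M/\beta^2=3.9601\ldots<2^{1.99}=3.9723\ldots . \tag{1}$$
For small $\theta$ the left side is $4-\theta+O(\theta^2)$. The choice $\theta=0$ corresponds to the classical analysis.

### 4.1 Depth Functions

For $a,b\in[0,\infty]$, let
$$F(a,b)=\max\{0,\ \min(2a,\ 2b,\ a+b-\theta)\}.$$
Thus $\{F>0\}$ is the open quadrant with its corner shaved off.

Define the *depth functions* $z_\ell:\mathbb R^{2^\ell}\to[0,\infty]$ as follows. The function $z_0$ has period 1 and equals $-\ln|2u-1|$ on $[0,1]$. For $u',u''\in\mathbb R^{2^\ell}$,
$$z_{\ell+1}(u',u'')=F\big(z_\ell(u'),z_\ell(u'')\big).$$
A *block* is a set of indices $\{m+1,\dots,m+2^j\}$ with $2^j\mid m$. The following properties hold by induction.

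- The function $z_\ell$ is even and 1-periodic in each coordinate.
- It vanishes whenever some block of its coordinates has depth zero. In particular, it vanishes whenever a coordinate is an integer.
- The function $\min(z_\ell,1)$ is Lipschitz. Indeed, $\min(F(a,b),1)$ is a Lipschitz function of $\min(a,1)$ and $\min(b,1)$.

Put $q_\ell=\beta^{2^\ell-1}$. For an integer $\tau\ge0$, let $p_\tau$ be the product of $q_\ell$ over the powers $2^\ell$ in the binary expansion of $\tau$. Thus $p_\tau=\beta^{\tau-\nu(\tau)}$, where $\nu(\tau)$ is the number of ones in that expansion.

**Lemma 4.1.** *If the coordinates of $u$ are independent and uniform modulo 1, then $\Pr[z_\ell(u)>t]=q_\ell e^{-t}$ for all $t\ge0$.*

*Proof.* This is immediate for $\ell=0$. If $a,b$ are independent standard exponentials, memorylessness gives
$$\Pr[F(a,b)>t]=\Pr[a,b>t/2,\ a+b>t+\theta]=e^{-t}\Pr[a+b>\theta]=\beta e^{-t}.$$
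The claim follows by induction, since $q_{\ell+1}=\beta q_\ell^2$. □

### 4.2 Adaptive Perturbations

We next bound the influence of a coordinate under the worst possible values of the coordinates before it. Set $K_{0,1}=11$ and, for $1\le i\le2^\ell$,
$$K_{\ell+1,i}=(1+e^{-\theta})\,q_\ell K_{\ell,i},\qquad K_{\ell+1,2^\ell+i}=2K_{\ell,i}.$$
Since $p_{2^\ell+i-1}=q_\ell p_{i-1}$, passing from $\ell$ to $\ell+1$ multiplies $\sum_iK_{\ell,i}p_{i-1}$ by $(3+e^{-\theta})q_\ell$. Therefore
$$\sum_{i=1}^{2^\ell}K_{\ell,i}\,p_{i-1}=11\,q_\ell M^\ell. \tag{2}$$

**Lemma 4.2.** *Fix arbitrary $u_1,\dots,u_{i-1}$, and let $u_i,\dots,u_{2^\ell}$ be independent and uniform modulo 1. For every Borel function $h\ge0$ that vanishes outside $(0,1)$,*
$$\mathbb E\big[(\partial_iz_\ell)^2\,h(z_\ell)\big]\le K_{\ell,i}\int_0^1h(v)\,dv .$$

*Proof.* For $\ell=0$ we have $|z_0'|=2e^{z_0}$. The left side is then $\int_0^1 4e^vh(v)\,dv$, and $4e<11$.

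For the inductive step, fix $b\in[0,\infty]$. The function $a\mapsto F(a,b)$ is nondecreasing and piecewise linear. Write $F_a$ for its slope, taken to be zero at breakpoints. For $v\in(0,1)$ there are three cases, apart from finitely many values of $v$.

- If $b>v/2+\theta$, the value $v$ is attained at $a=v/2$, with slope 2.
- If $v/2<b<v/2+\theta$, it is attained at $a=v+\theta-b$, with slope 1.
- If $b<v/2$, it is not attained.

So $\tilde h(a)=F_a(a,b)^2h(F(a,b))$ vanishes outside $(0,1)$, and a change of variables gives
$$\int_0^1\tilde h(a)\,da=\int_0^1s(b,v)h(v)\,dv,\qquad s(b,v)=\mathbf 1[b>v/2]+\mathbf 1[b>v/2+\theta].$$

Now consider the derivative of $z_{\ell+1}$ in the $i$th coordinate of one half of its input. Condition on the other half, and let $b$ be the depth of that other half. Since $F$ is symmetric, the chain rule (valid almost everywhere) and the inductive hypothesis for $\tilde h$ bound the conditional expectation by
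$$K_{\ell,i}\int_0^1s(b,v)h(v)\,dv .$$
If our coordinate is in the second half, we use $s\le2$. If it is in the first half, then the whole second half is random, and Lemma 4.1 gives $\mathbb E\,s(b,v)\le(1+e^{-\theta})q_\ell$. □

The main result of this section bounds the probability that an adaptively chosen displacement leaves the rounded cube.

**Theorem 4.3.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{2^\ell}$ be a filtration. Suppose that $U_i$ is $\mathcal F_i$-measurable and uniform modulo 1 given $\mathcal F_{i-1}$, and that $\Delta_i$ is bounded and $\mathcal F_{i-1}$-measurable. Let $C$ be the event that $z_\ell(U)>0$ and $z_\ell(U+s\Delta)=0$ for some $s\in[0,1]$. Then for every $A\in\mathcal F_0$,*
$$\Pr[A\cap C]\le\Big(\Pr[A]\;q_\ell\sum_{i=1}^{2^\ell}K_{\ell,i}\,\mathbb E\Delta_i^2\Big)^{1/2}.$$

*Proof.* Write $z=z_\ell$, fix $0<r<1$, and let $h=\mathbf 1_{(0,r)}$. Fix $s$ and put $W=U+s\Delta$. Each $W_i$ is $\mathcal F_i$-measurable and uniform modulo 1 given $\mathcal F_{i-1}$. So, given $\mathcal F_{j-1}$, the coordinates $W_j,W_{j+1},\dots$ are independent and uniform modulo 1.

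Expand $\mathbb E[h(z(W))(\nabla z(W)\cdot\Delta)^2]$. For $i<j$, both $\Delta_i$ and $\Delta_j$ are $\mathcal F_{j-1}$-measurable, while $h(z)\,\partial_iz\,\partial_jz$ is odd in the $j$th coordinate. Hence the cross terms vanish. Conditioning the $i$th diagonal term on $\mathcal F_{i-1}$ and using Lemma 4.2, we get
$$\mathbb E\big[h(z(W))(\nabla z(W)\cdot\Delta)^2\big]\le r\sum_iK_{\ell,i}\,\mathbb E\Delta_i^2 .$$
By Lemma 4.1, $\mathbb E[\mathbf 1_A\,h(z(W))]\le r\,q_\ell\Pr[A]$. Let $Q$ denote the bound claimed in the theorem. Cauchy–Schwarz now gives
$$\mathbb E\big[\mathbf 1_A\,h(z(W))\,|\nabla z(W)\cdot\Delta|\big]\le rQ. \tag{3}$$

On the event $C\cap\{z(U)>r\}$, the function $s\mapsto z(U+s\Delta)$ traverses the interval $(0,r)$. Thus
$$\int_0^1h(z(U+s\Delta))\,|\nabla z(U+s\Delta)\cdot\Delta|\,ds\ge r .$$
The chain rule applies here almost surely for almost every $s$, because $\min(z,1)$ is Lipschitz and $U+s\Delta$ is uniform modulo 1 for each $s$. Integrating (3) over $s$ gives $\Pr[A\cap C\cap\{z(U)>r\}]\le Q$. Now let $r\to0$. □

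## 5 Partitioning into Algebraic Expanders

We now prove our main results. The first allows parts of small volume to be left unprocessed, which makes its bound independent of $n$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. For every graph $G$ and all $\varepsilon,\delta\in(0,1/2]$, there is a partition $\Gamma$ with $\operatorname{cut}(\Gamma)\le\varepsilon$ in which every part $S$ satisfies*
$$\mu(S)\le\delta\mu(V)\qquad\text{or}\qquad\lambda(S)\ge\frac{c\,\varepsilon^2}{\ln^{1.99}(1/\delta)} .$$
*With exact real arithmetic and uniform random reals, it can be found in expected time polynomial in $n$ and $1/\delta$.*

**Theorem 5.2.** *For every $n$-vertex graph and every $\varepsilon\in(0,1/2]$, there is a partition $\Gamma$ with $\operatorname{cut}(\Gamma)\le\varepsilon$ in which every part has induced gap $\Omega(\varepsilon^2/\log^{1.99}(n/\varepsilon))$.*

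*Proof.* Apply Theorem 5.1 with $\varepsilon/2$ and $\delta=\varepsilon/(2n)$. The parts of volume at most $\delta\mu(V)$ have total volume at most $\varepsilon\mu(V)/2$. Break them into singletons. □

### 5.1 Main Algorithm

Let $T=2^L$ be the least power of two with $T\ge200\ln(1/\delta)$, and put
$$\gamma=10^{-6}\,\varepsilon^2\,T^{-1.99}.$$
The following process works inside a set $X$. We will use it to extract one part at a time.

**Input.** A nonempty set $X\subseteq V$.

**Output.** Families $\Gamma_0,\dots,\Gamma_T$, each consisting of disjoint nonempty subsets of $X$ called *pieces*.

1. Let $\Gamma_0=\{X\}$.
2. For $i=1,\dots,T$ do:

   (a) *(Functions)* Apply Lemma 3.2 to each $S\in\Gamma_{i-1}$. If it returns a function, let $g_i$ equal that function on $S$. Let $g_i=0$ on all other vertices of $X$.

   (b) *(Random shift)* Draw $\xi_i$ uniformly from $[0,1)$. Put $U_i(x)=g_i(x)+\xi_i$ for every $x\in X$.

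   (c) *(Splitting)* Split each piece according to the value of $\lfloor U_i(x)\rfloor$.

   (d) *(Rounding)* Discard every vertex $x$ for which $(U_j(x))_{j\in I}$ has depth zero for some block $I$ ending at $i$. The nonempty pieces that remain form $\Gamma_i$.

Let $\mathcal F_i$ be generated by $\xi_1,\dots,\xi_i$. The function $g_i$ is $\mathcal F_{i-1}$-measurable, so for each $x$ the variable $U_i(x)$ is uniform modulo 1 given $\mathcal F_{i-1}$.

Call $x$ *alive at time $\tau$* if it lies in a piece of $\Gamma_\tau$. This happens exactly when all maximal blocks in $\{1,\dots,\tau\}$ have positive depth for $x$. These blocks correspond to the binary expansion of $\tau$, so Lemma 4.1 gives
$$\Pr[x\text{ is alive at time }\tau]=p_\tau. \tag{4}$$

### 5.2 Analysis

We first bound the boundary of the pieces relative to their expected total volume $p_\tau\mu(X)$.

**Lemma 5.3.** *For $0\le\tau<T$,*
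$$\mathbb E\sum_{S\in\Gamma_\tau}w(S,X\setminus S)\le25\sqrt\gamma\,M^{L/2}\,p_\tau\,\mu(X).$$

*Proof.* Consider an ordered pair $(x,y)$ of distinct vertices in $X$. Let $\Delta_i^{xy}=g_i(y)-g_i(x)$ if $x$ and $y$ lie in a common piece of $\Gamma_{i-1}$, and let $\Delta_i^{xy}=0$ otherwise. This variable is $\mathcal F_{i-1}$-measurable. By Lemma 3.2 and (4),
$$\sum_{(x,y)}w_{xy}\,\mathbb E(\Delta_i^{xy})^2\le48\gamma\,p_{i-1}\,\mu(X). \tag{5}$$

Let $I=\{m+1,\dots,m+2^\ell\}$ be a maximal block in $\{1,\dots,\tau\}$. Apply Theorem 4.3 to the filtration $\mathcal F_m,\dots,\mathcal F_{m+2^\ell}$ with $U=(U_i(x))_{i\in I}$ and $\Delta=(\Delta_i^{xy})_{i\in I}$. Take $A$ to be the event that $x$ is alive at time $m$, and write $C_I^{xy}$ for the resulting event $A\cap C$.

We have $\sum_{(x,y)}w_{xy}\le\mu(X)$, and $p_{m+i-1}=p_mp_{i-1}$ for $1\le i\le2^\ell$. So Cauchy–Schwarz, (5) and (2) yield
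$$\sum_{(x,y)}w_{xy}\Pr[C_I^{xy}]\le\big(\mu(X)p_mq_\ell\big)^{1/2}\big(48\gamma\,p_m\mu(X)\cdot11q_\ell M^\ell\big)^{1/2}\le23\sqrt\gamma\,M^{\ell/2}p_mq_\ell\,\mu(X). \tag{6}$$

Now suppose that $x$ is alive at time $\tau$ and $y$ is not in its piece. Let $j\le\tau$ be the first step after which they are not in a common piece, and let $I$ be the maximal block containing $j$. We claim that $C_I^{xy}$ occurs. Since $x$ is alive, $A$ holds and $z_\ell(U)>0$. Moreover, $U_i(x)+\Delta_i^{xy}=U_i(y)$ for all $i\le j$. There are two cases.

- Step (c) separated $x$ from $y$. Then $U_j(x)+s\Delta_j^{xy}$ is an integer for some $s\in[0,1]$, so $z_\ell(U+s\Delta)=0$.
- Step (d) discarded $y$. Then a block ending at $j$ has depth zero for $y$. This block lies in $I$, so $z_\ell(U+\Delta)=0$.

This proves the claim.

For $x$ to be alive at time $\tau$, the maximal blocks after $I$ must also have positive depth. That event is independent of $\mathcal F_{m+2^\ell}$, and hence of $C_I^{xy}$. Its probability is $p_\tau/(p_mq_\ell)$. By (6), the block $I$ therefore contributes at most $23\sqrt\gamma M^{\ell/2}p_\tau\mu(X)$ to the expected boundary. Finally, the maximal blocks have distinct levels $\ell<L$, and $\sum_{\ell<L}M^{\ell/2}\le1.03M^{L/2}$. □

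Call a piece $S$ *sparse* if $w(S,X\setminus S)\le\varepsilon\mu(S)/8$. Call it *successful* if it is sparse and, in addition, either $\mu(S)\le\delta\mu(X)$ or Lemma 3.2 returns outcome (b) on $S$.

**Lemma 5.4.** *With probability at least $\delta^2/2$, some piece in $\Gamma_0,\dots,\Gamma_{T-1}$ is successful.*

*Proof.* Consider the pairs $(x,\tau)$ such that $0\le\tau<T$ and $x$ is alive at time $T$. Give each pair weight $\mu(x)$. By (4), their expected total weight is $Z=Tp_T\mu(X)$. We classify each pair by the piece of $\Gamma_\tau$ that contains $x$.

*Pieces that are sparse but not successful.* Such a piece has volume above $\delta\mu(X)$ and receives outcome (a) of Lemma 3.2. Step (c) always separates $\{g=0\}$ from $\{g=1\}$, so the volume of the piece containing $x$ is multiplied by at most $39/40$. For each $x$, this happens at most $1+40\ln(1/\delta)\le T/4$ times. These pairs have expected weight at most $Z/4$.

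*Pieces that are not sparse.* The set $\{\tau+1,\dots,T\}$ is a disjoint union of blocks whose lengths form the binary expansion of $T-\tau$. All of them must have positive depth for $x$ to survive. Hence
$$\Pr[x\text{ is alive at time }T\mid\mathcal F_\tau]\le p_{T-\tau}.$$
We have $\nu(\tau)+\nu(T-\tau)\le\nu(\tau)+\nu(T-1-\tau)+1=L+1$, and so $p_\tau p_{T-\tau}\le\beta^{-L}p_T$. The volume of a piece that is not sparse is at most $8/\varepsilon$ times its boundary. By Lemma 5.3 and (1), these pairs have expected weight at most
$$\sum_{\tau<T}p_{T-\tau}\cdot\frac8\varepsilon\cdot25\sqrt\gamma\,M^{L/2}p_\tau\mu(X)\le\frac{200\sqrt\gamma}{\varepsilon}\Big(\frac M{\beta^2}\Big)^{L/2}Z\le\frac Z5 .$$

The pairs belonging to successful pieces thus have expected weight at least $Z/2$. Their weight never exceeds $T\mu(X)$, so a successful piece exists with probability at least $p_T/2$. Finally, $p_T\ge\beta^T\ge\delta^2$, because $T<400\ln(1/\delta)$ and $\ln(1/\beta)<0.005$. □

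*Proof of Theorem 5.1.* A successful piece $S$ yields a nonempty set $H\subseteq X$ such that
$$w(H,X\setminus H)\le\tfrac\varepsilon2\,\mu(H),\qquad\text{and}\qquad\mu(H)\le\delta\mu(V)\ \text{ or }\ \lambda(H)\ge\gamma .$$
Indeed, if $\mu(S)\le\delta\mu(X)$, take $H=S$. Otherwise take $H$ from Lemma 3.2(b), for which
$$w(H,X\setminus H)\le(\varepsilon/8+\sqrt\gamma)\mu(S)\le\varepsilon\mu(H)/2 .$$

Start with $X=V$. Find such an $H$, make it a part, remove it from $X$, and repeat. Charge each edge between parts to the part removed first. The total weight between parts is at most $\varepsilon\mu(V)/2$, so $\operatorname{cut}(\Gamma)\le\varepsilon$. Since $T<400\ln(1/\delta)$, the value $\gamma$ has the required form.

For the running time, Gaussian elimination tests whether $\lambda(R)\ge\gamma$ and otherwise produces a witness. The threshold in Lemma 3.1 is found by examining $O(n)$ intervals, on each of which the relevant sets are fixed and $\mathcal E_R(g_t)$ is quadratic in $1/t$. So one run of the process takes polynomial time. There are at most $n$ parts, and each needs at most $2/\delta^2$ runs in expectation. □

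### 5.3 A Logarithmic Loss Is Necessary

The standard example is the hypercube on $n=2^d$ vertices. Let $S$ have at least two vertices, and let $f$ be a coordinate function that is not constant on $S$. Suppose $f$ takes its two values on $a\le b$ vertices of $S$. Then $\mathcal E_S(f)\le a$, while $\min_t\|f-t\|_S^2=dab/(a+b)\ge da/2$. Hence $\lambda(S)\le2/d$. So the exponent in Theorem 5.2 cannot be lowered below 1.

## 6 An Application: Covering a Graph by k Algebraic Expanders

In this section we obtain clusters that satisfy both conditions of [4, Definition 6.1], namely low outer conductance and large induced gap. They cover almost all of the graph, and we assume no separation between $\lambda_k$ and $\lambda_{k+1}$.

**Theorem 6.1.** *Let $1\le k<n$ and $\phi,\eta\in(0,1]$. Suppose that $G$ has no $k+1$ disjoint nonempty sets of conductance at most $\phi$. (By Fact 2.1, this holds if $\phi<\lambda_{k+1}/2$.) Then there are at most $k$ disjoint sets of total volume at least $(1-\eta)\mu(V)$, each satisfying*
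$$\phi_G(S)\le\phi\qquad\text{and}\qquad\lambda(S)=\Omega\!\left(\frac{\eta^2\phi^2}{\log^{1.99}(2k/\eta)}\right).$$

*Proof.* Apply Theorem 5.1 with $\varepsilon=\eta\phi/2$ and $\delta=\eta/(2k)$. Discard the parts of conductance above $\phi$, which have total volume at most $\eta\mu(V)/2$. By assumption, at most $k$ parts remain. Discard those of volume at most $\delta\mu(V)$, which loses at most another $\eta\mu(V)/2$. □

With $\phi=\lambda_{k+1}/3$, this bound is quadratic in $\lambda_{k+1}$. When the eigenvalue is small, the following complementary bound is better.

**Theorem 6.2.** *Let $1\le k<n$, $\lambda_{k+1}>0$ and $\eta\in(0,1]$. There are at most $k$ disjoint sets of total volume at least $(1-\eta)\mu(V)$, each with induced gap $\Omega(\eta^2\lambda_{k+1}/\log^2(2k/\eta))$.*

*Proof.* Put
$$\delta=\frac\eta{3k},\qquad r=\lceil\log_2(1/\delta)\rceil,\qquad\sigma=\frac\eta{54r},\qquad\gamma=\frac{\eta\sigma\lambda_{k+1}}{1152\,r}.$$
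We maintain a partition $\Gamma$ and a function $\psi:V\to[0,1]$, starting from $\Gamma=\{V\}$ and $\psi=1$. While some part $R$ has $\mu(R)>\delta\mu(V)$ and $\lambda(R)<\gamma$, take $g$ and $P$ from Lemma 3.1. Split $R$ into $\{g>1/2\}$ and $\{g\le1/2\}$, and replace $\psi$ by $\min(\psi,|2g-1|)$ on $R$.

Let $\Psi=\sum_{S\in\Gamma}\mathcal E_V(\psi\mathbf 1_S)$, and consider how one step changes it.

- An edge of $R$ that remains inside a part gains at most $4w_{xy}(g(x)-g(y))^2$.
- A newly cut edge now contributes $w_{xy}(\psi(x)^2+\psi(y)^2)\le4w_{xy}(g(x)-g(y))^2$.
- The contribution of any other edge does not increase.

So $\Psi$ grows by at most $96\gamma\mu(P)/\sigma$. Also, $\mu(\{\psi<1\})$ grows by at most $9\sigma\mu(P)$. Each time a vertex lies in $P$, the volume of its part is at least halved, and this can happen at most $r$ times. Hence at termination
$$\Psi\le\frac{\eta\lambda_{k+1}}{12}\,\mu(V),\qquad\mu(\{\psi<1\})\le\frac\eta6\,\mu(V).$$

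Discard the parts $S$ with $\mathcal E_V(\psi\mathbf 1_S)\ge\lambda_{k+1}\mu(S)/4$, and the parts in which $\psi<1$ on more than half of the volume. Each of these two families has volume at most $\eta\mu(V)/3$. For every remaining part, $\psi\mathbf 1_S$ has Rayleigh quotient below $\lambda_{k+1}/2$. By Fact 2.1, at most $k$ parts remain. Discard those of volume at most $\delta\mu(V)$, which loses at most another $\eta\mu(V)/3$. All other parts have gap at least $\gamma$. □

**Remark 6.3.** Both theorems must lose a factor $\Omega(\log k)$. Take the hypercube of dimension $d\ge12$ and $k=2^d/4$. Its eigenvalues are $2j/d$ with multiplicity $\binom dj$, so Hoeffding's inequality gives $\lambda_{k+1}\ge1/2$. Covering half of the vertices by $k$ sets requires a set with at least two vertices, and its gap is at most $2/d$.

It is also necessary to leave some volume uncovered. Take a star with $k$ unit edges, and add loops so that every degree is $k$. Then $\lambda_{k+1}\ge1$. Any partition into at most $k$ parts has a part with at least two vertices. The indicator of a leaf in that part shows that its gap is at most $2/k$.

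## 7 Conclusions

Conductance $1/\log n$ is optimal for expander decompositions, and Cheeger's inequality is tight in general. We have shown that the spectral bound obtained by combining these two facts is nevertheless not tight.

The optimal exponent lies between 1 and 1.99, and we leave its value open. We have not optimized the shape of the rounded corner, but we do not expect such tuning to reach exponent 1. The difficulty is that larger savings in boundary require discarding more volume, and the energy of the splitting functions may concentrate on what remains. It would be interesting to know whether some graph forces an exponent larger than 1. Another question is whether the linear dependence on $\lambda_{k+1}$ in Theorem 6.2 can be combined with an exponent below 2.

## References

[1] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. In *ITCS*, 2018.

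[2] N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 1(2), 2009.

[3] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[4] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. Spectral embedding of k-cliques, graph partitioning and k-means. Manuscript, February 2015.

[5] N. Bansal, A. Jambulapati, and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.

[6] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer. Rounding parallel repetitions of unique games. In *FOCS*, 2008.

[7] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

[8] O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica*, 19(3), 1999.

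[9] R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 51(3), 2004.

[10] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

[11] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013. arXiv:1301.5584.

[12] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[13] G. Moshkovitz and A. Shapira. Decomposing a graph into expanding subgraphs. In *SODA*, 2015.

[14] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. In *SODA*, 2014.

[15] R. Raz. A counterexample to strong parallel repetition. In *FOCS*, 2008.

[16] T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. In *SODA*, 2019.

[17] D. A. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM Journal on Computing*, 40(4), 2011.

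[18] H. Sun, Y. Zhang, and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.

[19] L. Trevisan. Approximation algorithms for unique games. *Theory of Computing*, 4, 2008.
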